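# Optimal Prediction Error on Every Martin-Löf Random Sequence via Tempered Solomonoff Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff's predictor learns every computable source $\mu$ with total expected error $O(K(\mu))$, where $K$ is prefix complexity. On an individual Martin-Löf random sequence, however, its total error can be infinite. For predictors that converge on all such sequences, the best known bound is exponential in $K(\mu)$ and in the randomness deficiency $d$. We show that the optimal order is $K(\mu)+d$. It is attained by a lower semicomputable semimeasure, obtained by tempering the likelihoods in a mixture of all forecasting programs. The proof converts the regret of a single program into an error bound, using one supermartingale that covers every stage in the enumeration of halting computations. We also prove that every universal semimeasure fails to converge on some random sequence. These results answer two questions of Hutter and Muchnik. The upper bound extends to adaptively chosen contexts and noncomputable sources.

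| Predictor | Total error on a $\mu$-random sequence | Built from a semicomputable semimeasure? |
|---|---|---|
| Universal mixtures (Lattimore and Hutter, 2015) | can be infinite | yes |
| $D$ (Hutter and Muchnik, 2007) | at most doubly exponential in $K$ | no |
| $W$ (Hutter and Muchnik, 2007) | predictions converge, no rate | yes |
| Best explanation (Milovanov, 2020) | $O\big((K+d)\,2^{(3K+d)/2}\big)$ | no |
| Tempered mixture (**ours, Section 3**) | $O(K+d)$ | yes |
| Any predictor (**ours, Section 4**) | $\Omega(K+d)$ in the worst case | n/a |
| Any universal semimeasure (**ours, Section 4**) | can be infinite | yes |

**Table 1.** Guarantees on individual sequences, with $K=K(\mu)$ and deficiency $d$. Milovanov's bound is for squared error, which is at most four times the Hellinger error used here.

## 1 INTRODUCTION

In sequence prediction, a learner observes symbols drawn from an unknown source $\mu$ and announces a distribution for each next symbol. Solomonoff (1964, 1978) showed that a single predictor, the universal semimeasure $M$, learns every computable source. Its expected error, summed over all time, is $O(K(\mu))$.

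An expectation bound does not say on which sequences the learner succeeds. The natural candidates are the Martin-Löf random sequences, which pass every effective statistical test for $\mu$. Hutter (2003) asked whether $M$ converges on all of them. Hutter and Muchnik (2007) constructed a universal semimeasure that does not. Lattimore and Hutter (2015) extended this failure to all universal *mixtures*, a subclass of the universal semimeasures.

Convergence can be restored by giving up universality, but the known bounds are weak. Hutter and Muchnik obtain one that is doubly exponential in $K(\mu)$. Milovanov (2020) reduces this to a single exponential and asks whether a polynomial bound is possible. To our knowledge, two questions from the conclusion of Hutter and Muchnik (2007) have remained open:

1. How close to Solomonoff's linear bound can one get on individual random sequences?
2. Does *some* universal semimeasure converge on all random sequences?

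**Contributions.** We answer both questions.

For the first, we give a predictor whose total error is at most $30K(\mu)+12d+O(1)$ on every sequence of deficiency $d$ (Theorem 1). No predictor improves this by more than a constant factor (Proposition 1). The main tool is Lemma 3, which turns the noncomputable error of a mixture into an effective randomness test.

For the second, we show that every universal semimeasure is biased infinitely often on some sequence that is random for the fair coin (Theorem 2). Normalization does not remove the bias.

**Outline.** Section 2 gives the definitions. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats contexts and noncomputable sources.

**Notations.** Logarithms are binary. The alphabet is finite, $\emptyset$ is the empty string, and $y\sqsubseteq x$ (respectively $y\sqsubset x$) means that $y$ is a prefix (proper prefix) of $x$. We write $A\lesssim B$ for $A\le CB$. This constant and all $O(1)$ terms depend only on the alphabet, the reference machines and the parameter $\eta$ below.

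## 2 PROBLEM SETTING

We use standard facts from Shen, Uspensky and Vereshchagin (2017).

A *semimeasure* is a function $N\ge0$ on strings with $N(\emptyset)\le1$ and $N(x)\ge\sum_aN(xa)$. It is a *measure* if equality always holds. Write $N(a|x)=N(xa)/N(x)$. A function is *lower semicomputable* (l.s.c.) if it is the limit of a computable nondecreasing sequence of rational functions. An l.s.c. semimeasure is *universal* if it dominates each l.s.c. semimeasure up to a constant factor. Fix a universal $M$ and an optimal prefix machine $U$.

For a computable measure $\mu$, let $K(\mu)$ be the length of the shortest $U$-program that prints an index of an algorithm for $\mu$. If a fixed procedure turns each index of $\mu$ into an l.s.c. semimeasure $N$, then, using the index printed by a shortest program,

$$N(x)\lesssim 2^{K(\mu)}M(x)\quad\text{for all }x.\tag{1}$$

The *randomness deficiency* of a string $x$ and of an infinite sequence $\omega$ are

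$$d(x|\mu)=\log\frac{M(x)}{\mu(x)},\qquad d(\omega|\mu)=\sup_{x\sqsubset\omega}d(x|\mu).$$

By the Levin–Schnorr theorem, $\omega$ is Martin-Löf $\mu$-random if and only if $d(\omega|\mu)<\infty$.

Let $h(q,q')=\sum_a(\sqrt{q(a)}-\sqrt{q'(a)})^2$. The total error of a predictor $Q$ along a finite or infinite sequence $x$ is

$$\mathrm{Err}_Q(x|\mu)=\sum_{y\sqsubset x}h\big(Q(\cdot|y),\mu(\cdot|y)\big).$$

We seek one $Q$ for which this is small for every computable $\mu$ and every $\mu$-random sequence.

## 3 LINEAR ERROR BOUND

**Overview and Main Theorem.** An *expert* is a partial computable map from strings to rational probability vectors on the alphabet. Each halting $U$-program $p$ names an expert $f_p$ through a standard numbering. Sums over $p$ range over halting programs.

Call $p$ *active at $x$* if $f_p$ is defined at every $y\sqsubseteq x$. Set $\nu_p(\emptyset)=1$. Set $\nu_p(xa)=\nu_p(x)f_p(a|x)$ if $p$ is active at $x$, and $\nu_p(xa)=0$ otherwise.

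For a rational $\eta\in[1/2,1)$, the *tempered mixture* and its normalized predictor are

$$\Phi(x)=\Big(\sum_p2^{-|p|}\nu_p(x)^\eta\Big)^{1/\eta},\qquad H(a|x)=\frac{\Phi(xa)}{\sum_b\Phi(xb)}.$$

The uniform expert ensures $\Phi>0$. We use the constants

$$\gamma=\frac{1+\eta}{2},\qquad \beta=\frac{\gamma}{\eta}>1,\qquad c=\frac{1-\gamma}{\beta},\qquad\lambda=(\beta-1)c.$$

**Theorem 1 (Linear Error on Individual Sequences).** *$\Phi$ is an l.s.c. semimeasure. For every computable measure $\mu$ and every string $x$ with $\mu(x)>0$:*

*(a)* $\displaystyle \mathrm{Err}_H(x|\mu)\le\frac{(1+\beta)K(\mu)+d(x|\mu)}{\lambda}+O(1)$.

*(b)* $\mathrm{Err}_\Phi(x|\mu)\lesssim K(\mu)+\max\{d(x|\mu),0\}+1$.

*In particular, for $\eta=1/2$ and every $\mu$-random $\omega$,*

$$\mathrm{Err}_H(\omega|\mu)\le30K(\mu)+12\,d(\omega|\mu)+O(1).$$

**Remark 1.** Jensen's inequality gives $\mathbb E_\mu\, d(\omega_{1:n}|\mu)\le0$. Thus (a) also implies an expected total error of $O(K(\mu))$, as in Solomonoff's theorem.

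**Proof Sketch of Theorem 1.** Tempering makes each expert's likelihood ratio a strict supermartingale. The expert can therefore pay a fee proportional to its Hellinger error. The predictor's error is bounded by the ratio of total fees to total weight, and the total weight stays large if some expert has small regret. A large cumulative error is therefore evidence against $\mu$.

This evidence is not yet an effective test. As more computations halt, the ratio can decrease, and a random sequence can be correlated with the order in which they halt. However, the numerator and denominator each increase with the stage. We use this monotonicity to dominate the tests of all stages by one l.s.c. supermartingale. That step needs an exponent $\beta>1$, which tempering provides.

### 3.1 Complete Proof of Theorem 1

Let $\pi(\cdot|x)$ be the distribution on programs active at $x$ that is proportional to $2^{-|p|}\nu_p(x)^\eta$. Let $\sigma(x)$ be the share of $\sum_p2^{-|p|}\nu_p(x)^\eta$ held by programs not active at $x$. For $\mu(x)>0$, put

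$$h_p(x)=h\big(f_p(\cdot|x),\mu(\cdot|x)\big),\qquad \ell(x)=\sum_p\pi(p|x)\,h_p(x)\in[0,2].$$

**Lemma 1.** *$\Phi$ is an l.s.c. semimeasure, and*

$$h\big(H(\cdot|x),\mu(\cdot|x)\big)\le\ell(x),\qquad h\big(\Phi(\cdot|x),\mu(\cdot|x)\big)\le\ell(x)+2\sigma(x).$$

*Proof.* Halting and activity are enumerable, so $\Phi$ is l.s.c. Kraft's inequality gives $\Phi(\emptyset)\le1$.

Suppress $x$, and let $m(a)=(\sum_p\pi(p)f_p(a)^\eta)^{1/\eta}$. Then $\Phi(a|x)=(1-\sigma)^{1/\eta}m(a)$. By the power mean inequality,

$$\Big(\sum_p\pi(p)\sqrt{f_p(a)}\Big)^2\le m(a)\le\sum_p\pi(p)f_p(a).$$

The right inequality gives $\sum_am(a)\le1$. Hence $\Phi$ is a semimeasure and $H\ge m$. The left inequality gives $\sum_a\sqrt{m(a)\mu(a)}\ge1-\ell/2$.

Every sub-probability vector $q$ satisfies $h(q,\mu)\le2-2\sum_a\sqrt{q(a)\mu(a)}$. Apply this to $H$, and then to $\Phi$ using $(1-\sigma)^{1/(2\eta)}\ge1-\sigma$. ∎

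**One Test for All Stages.** We first prove a Hardy-type inequality.

**Lemma 2.** *Let $0=V_0\le\dots\le V_j$ and $0\le G_1\le\dots\le G_j$. Put $q_i=G_i/V_i$ if $V_i>0$, and $q_i=0$ otherwise. Then*

$$\sum_{s=1}^j\Big(1+(\beta-1)\max_{s\le i\le j}q_i\Big)\big(V_s^\beta-V_{s-1}^\beta\big)\le(V_j+G_j)^\beta.$$

*Proof.* Terms with $V_s=0$ vanish. In the others, the maximum is at most $G_j/V_s$. Moreover,

$$\sum_{s\le j:\,V_s>0}\frac{V_s^\beta-V_{s-1}^\beta}{V_s}\le\int_0^{V_j^\beta}b^{-1/\beta}\,db=\frac{\beta}{\beta-1}V_j^{\beta-1}.$$

The left side of the claim is thus at most $V_j^\beta+\beta G_jV_j^{\beta-1}$. By convexity, this is at most $(V_j+G_j)^\beta$. ∎

**Definition 1.** An *account system* assigns to each $p$ a prefix-closed set $\mathcal T_p$ of strings of positive $\mu$-measure, a *balance* $v_p\ge0$ and a *fee* $g_p\ge0$. Both functions vanish outside $\mathcal T_p$. The sets are enumerable and the functions are computable on them, uniformly in $p$ and in an index of $\mu$. We require

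$$(v_p+g_p)(\emptyset)\le2^{-|p|},\qquad\sum_a\mu(a|x)\,\big[(v_p+g_p)(xa)\big]^\beta\le v_p(x)^\beta\quad(x\in\mathcal T_p).\tag{2}$$

**Lemma 3.** *Fix an account system, and let $V=\sum_pv_p$ and $G=\sum_pg_p$. If $V(x)>0$, then*

$$V(x)^\beta\prod_{y\sqsubseteq x}\Big(1+(\beta-1)\frac{G(y)}{V(y)}\Big)\lesssim2^{K(\mu)+d(x|\mu)}.$$

*The constant may depend on the procedure defining the system, but not on $\mu$ or $x$.*

*Proof.* For $s\ge\max\{|p|,1\}$, let $\mathcal T_{p,s}$ consist of the strings all of whose prefixes enter $\mathcal T_p$ within $s$ steps, counting the time for $U(p)$ to halt. Otherwise let $\mathcal T_{p,s}$ be empty.

Let $V_s(x)$ and $G_s(x)$ be the sums of $v_p(x)$ and $g_p(x)$ over those $p$ with $x\in\mathcal T_{p,s}$. They are computable and increase to $V(x)$ and $G(x)$. Since each $\mathcal T_{p,s}$ is prefix-closed, (2) and Minkowski's inequality give, for $\mu(x)>0$,

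$$(V_s+G_s)(\emptyset)\le1,\qquad\sum_a\mu(a|x)\,\big[(V_s+G_s)(xa)\big]^\beta\le V_s(x)^\beta.\tag{3}$$

In particular, $V$ and $G$ are finite, and $V(x)>0$ implies $V(y)>0$ for all $y\sqsubseteq x$.

Define $q_s(y)$ from $G_s(y)$ and $V_s(y)$ as in Lemma 2, and set

$$P_s(x)=\prod_{y\sqsubseteq x}\big(1+(\beta-1)q_s(y)\big),$$

$$Z_J(x)=\sum_{s=1}^J\Big(\max_{s\le i\le J}P_i(x)\Big)\big(V_s(x)^\beta-V_{s-1}(x)^\beta\big).$$

Lemma 2 and (3) give $Z_J(\emptyset)\le1$. We claim that $Z_J$ is a $\mu$-supermartingale.

Fix $x$ with $\mu(x)>0$. The maximum in $Z_J(x)$ is nonincreasing in $s$, so there are $\delta_1,\dots,\delta_J\ge0$ with

$$\max_{s\le i\le J}P_i(x)=\sum_{j=s}^J\delta_j\qquad(1\le s\le J).$$

Exchanging sums gives $Z_J(x)=\sum_j\delta_jV_j(x)^\beta$. For each symbol $a$ and all $s\le i\le J$,

$$P_i(xa)\le\sum_{j=i}^J\delta_j\big(1+(\beta-1)q_i(xa)\big)\le\sum_{j=s}^J\delta_j\Big(1+(\beta-1)\max_{s\le i'\le j}q_{i'}(xa)\Big).$$

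Insert this into $Z_J(xa)$, exchange the sums over $s$ and $j$, and apply Lemma 2 for each $j$. This yields

$$Z_J(xa)\le\sum_{j=1}^J\delta_j\,\big[(V_j+G_j)(xa)\big]^\beta.$$

The $\delta_j$ do not depend on $a$. Hence (3) gives $\sum_a\mu(a|x)Z_J(xa)\le Z_J(x)$, as claimed.

The condition $V_s(y)>0$ is enumerable, so $q_s$ is l.s.c., uniformly in $s$. The increments $V_s^\beta-V_{s-1}^\beta$ are computable and nonnegative, so $Z_J$ is l.s.c., uniformly in $J$. It is also nondecreasing in $J$. Therefore $N=\mu\cdot\sup_JZ_J$ is an l.s.c. semimeasure obtained effectively from an index of $\mu$. By (1),

$$P_J(x)V_J(x)^\beta\le Z_J(x)\lesssim2^{K(\mu)+d(x|\mu)}.$$

Let $J\to\infty$. ∎

**Choosing the Fees.** Let $\mathcal T_p$ be the set of $x$ with $\mu(x)>0$ at which $p$ is active. Write

$$u_p(x)=2^{-|p|}\Big(\frac{\nu_p(x)}{\mu(x)}\Big)^\eta,$$

and on $\mathcal T_p$ set $g_p=c\,h_pu_p$ and $v_p=(1-c\,h_p)u_p$. Since $c\le1/4$, we have $v_p\ge u_p/2$ there.

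We verify (2). For $f,b\ge0$, the weighted AM–GM inequality gives

$$f^\gamma b^{1-\gamma}=f^{2\gamma-1}\big(\sqrt{fb}\big)^{2-2\gamma}\le(2\gamma-1)f+(2-2\gamma)\sqrt{fb}.$$

Summing over symbols and using $\eta\beta=\gamma$, we obtain, for $x\in\mathcal T_p$,

$$\sum_{a:\,\mu(a|x)>0}\mu(a|x)\,u_p(xa)^\beta\le u_p(x)^\beta\big(1-(1-\gamma)h_p(x)\big)\le v_p(x)^\beta.$$

The last step is Bernoulli's inequality with $\beta c=1-\gamma$. Since $v_p+g_p\le u_p$, condition (2) holds.

In this system $G(y)/V(y)\ge c\,\ell(y)$. Also $\lambda\ell(y)\le1$, and $\log(1+z)\ge z$ on $[0,1]$. Taking logarithms in Lemma 3 therefore gives

$$\lambda\sum_{y\sqsubseteq x}\ell(y)\le K(\mu)+d(x|\mu)-\beta\log V(x)+O(1).$$

**Lower Bounding $V(x)$: An Achievable Regret.** Let $\mathrm{Reg}_p(x)=\log(\mu(x)/\nu_p(x))$ be the log-loss regret of expert $p$ against the source. If $p$ is active at $x$, then $V(x)\ge u_p(x)/2$. Together with Lemma 1, this gives

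$$\lambda\,\mathrm{Err}_H(x|\mu)\le\beta|p|+\gamma\,\mathrm{Reg}_p(x)+K(\mu)+d(x|\mu)+O(1).\tag{4}$$

**Concluding.** Consider the expert that, on input $y$, waits for confirmation that $\mu(y)>0$. It then searches for a rational probability vector $f$ with

$$f(a)>(1-2^{-|y|-2})\,\mu(a|y)\quad\text{for all }a.$$

Such a vector exists, and the condition is enumerable. This expert has a program $p_\star$ of length $K(\mu)+O(1)$, which is active wherever $\mu>0$. Its regret is at most $1$, because $\prod_{t\ge0}(1-2^{-t-2})\ge1/2$.

Substituting $p_\star$ into (4) proves (a). For $\eta=1/2$ we have $\beta=3/2$ and $\lambda=1/12$, which gives the stated constants. Part (b) additionally needs a bound on $\sum_y\sigma(y)$. Appendix B obtains it from a second account system. ∎

## 4 LOWER BOUNDS

In this section the alphabet is $\{0,1\}$.

### 4.1 Optimality and the Failure of Universal Semimeasures

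Both terms in Theorem 1 are necessary, even for noncomputable predictors.

**Proposition 1.** *Let $Q$ be any predictor, and let $n\ge1$.*

*(a) There are $\mu$ and $\omega$ with $K(\mu)\le n+2\log n+O(1)$, $d(\omega|\mu)\le0$ and $\mathrm{Err}_Q(\omega|\mu)\ge n/12$.*

*(b) There are $\mu$ and $\omega$ with $K(\mu)=O(1)$, $d(\omega|\mu)\le2n$ and $\mathrm{Err}_Q(\omega|\mu)\ge n/15$.*

*Proof.* (a) For $n$ steps, choose a symbol to which $Q$ gives probability at most $1/2$. Then append zeros, and let $\mu$ be the point mass on the resulting sequence. Each of the first $n$ errors is at least $(1-2^{-1/2})^2>1/12$.

(b) The Bernoulli distributions with parameters $1/4$ and $3/4$ have $h=2-\sqrt3$. By the triangle inequality for $\sqrt h$, the error along $0^n$ against one of the two i.i.d. sources is at least $(2-\sqrt3)n/4\ge n/15$. Call that source $\mu$. Every prefix of $0^n$ has deficiency at most $2n$. Since $M/\mu$ is a supermartingale, $0^n$ can be extended forever without increasing $M/\mu$. ∎

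The semimeasure $\Phi$ dominates every computable measure, since $\Phi\ge2^{-|p_\star|/\eta}\mu/2$. The next result shows that domination of all l.s.c. semimeasures is incompatible with convergence.

**Theorem 2 (Every Universal Semimeasure Fails).** *For every universal semimeasure $N$, there are $\rho<1$ and a sequence $\alpha$, random for the fair coin, such that $N(y1)<\rho N(y0)$ for infinitely many $y\sqsubset\alpha$. At these prefixes,*

$$N(1|y)\le\frac{N(y1)}{N(y0)+N(y1)}<\frac{\rho}{1+\rho}<\frac12.$$

**Remark 2.** Any unbounded loss of universality avoids this failure. Let $r(n)\ge1$ be computable, nondecreasing and unbounded, and put $N(x)=\frac12\big(\Phi(x)+M(x)/r(|x|)\big)$. Along a $\mu$-random sequence the second term is $o(\Phi(x))$. By Theorem 1(b), the predictions of $N$ converge there.

**Comparison to Prior Arts.** Hutter and Muchnik (2007) use weights that decay exponentially in the index of a measure, and their error bound is exponential in that index. Milovanov (2020) predicts with the measure minimizing $3K(\nu)-\log\nu(x)$. He applies an inequality of Vovk (1987) to each selected measure and sums over exponentially many candidates. Lemma 3 instead tests the whole mixture at once. Our bound concerns a new predictor, and we make no claim about the true error of theirs.

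The sequence $\alpha$ below is the one introduced by Hutter and Muchnik. Their counterexample, and that of Lattimore and Hutter (2015), use an additive component of $N$. Our argument uses only domination.

### 4.2 Proof Sketch of Theorem 2

We follow the leftmost path on which $N(y)\le2^{-|y|}$. If predictions along it were nearly unbiased, infinitely many prefixes would have almost this much mass on their side branches alone. A small mass placed on the remaining branch would push such a prefix over the threshold. Each push moves the path past a new cylinder, so all pushes can be paid for by one semimeasure, which $N$ must dominate.

### 4.3 Complete Proof of Theorem 2

Define $\alpha$ as follows. After the prefix $y$, the next bit is $0$ if $N(y0)\le2^{-|y|-1}$, and $1$ otherwise. By induction,

$$N(y)\le2^{-|y|}\quad\text{for all }y\sqsubset\alpha.\tag{5}$$

Since $N$ is universal, $\alpha$ is random for the fair coin.

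Let $N_s\uparrow N$ be computable rational approximations, and define $\alpha^s$ from $N_s$ by the same rule. The sequences $\alpha^s$ are lexicographically nondecreasing and converge bitwise to $\alpha$.

For $k\ge1$, call $x$ *$k$-ripe at stage $s$* if $|x|\le s$, $x0\sqsubset\alpha^s$, and

$$\sum_{i=0}^{k-1}N_s(x0^i1)>(1-2^{1-k})\,2^{-|x|}.$$

For each $k$, run the following procedure through the stages. When a $k$-ripe string exists, list the shortest one, say $x$. Wait until $x$ is no longer a prefix of $\alpha^s$, and then resume.

Suppose $x_1,x_2,\dots$ are listed at stages $s_1<s_2<\cdots$. Every extension of $x_j1$ lies lexicographically above $\alpha^{s_j}$, and below $\alpha^{s_{j+1}}$ if that stage exists. The cylinders of the strings $x_j1$ are therefore disjoint. Hence the $x_j$ are distinct and $\sum_j2^{-|x_j|}\le2$.

For every $k$ and every $x$ listed for $k$, put mass $2^{-|x|}/(4k^2)$ on the sequence $x0^\infty$. This defines one l.s.c. semimeasure. By universality, there is $c_0>0$, independent of $k$, such that

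$$N(x0^k)\ge c_0k^{-2}2^{-|x|}\quad\text{whenever $x$ is listed for $k$}.$$

Fix $k$ with $c_0k^{-2}\ge2^{1-k}$. Every $x$ listed for this $k$ satisfies

$$N(x)\ge N(x0^k)+\sum_{i<k}N(x0^i1)>2^{-|x|}.$$

By (5), $x$ is not a prefix of $\alpha$. So every wait ends. It follows that

$$\sum_{i<k}N(x0^i1)\le(1-2^{1-k})\,2^{-|x|}\quad\text{whenever }x0\sqsubset\alpha.\tag{6}$$

Indeed, a string $x$ violating (6) would be ripe at all large stages. The procedure would then list infinitely many distinct strings of length at most $|x|$.

Choose $\rho\in(0,1)$ with $\rho^{k+1}(1-2^{-k})>1-2^{1-k}$. Let $x0^k1\sqsubset\alpha$, and suppose that $N(y1)\ge\rho N(y0)$ for all $y=x0^i$ with $0\le i\le k$.

Write $\bar N(y)=2^{|y|}N(y)$. The definition of $\alpha$ gives $\bar N(x0^{k+1})>1$. The semimeasure inequality gives

$$\bar N(x0^i)\ge\tfrac{1+\rho}{2}\,\bar N(x0^{i+1})\ge\rho\,\bar N(x0^{i+1})\qquad(0\le i\le k).$$

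Thus $\bar N(x0^i1)\ge\rho\,\bar N(x0^{i+1})\ge\rho^{k+1}$ for all $i<k$. Summing,

$$\sum_{i<k}N(x0^i1)\ge\rho^{k+1}(1-2^{-k})\,2^{-|x|},$$

which contradicts (6).

So each occurrence of $0^k1$ in $\alpha$ contains a position at which $N(y1)<\rho N(y0)$. A random sequence has infinitely many occurrences. ∎

## 5 EXTENSION TO CONTEXTS AND NONCOMPUTABLE SOURCES

**Problem Setting.** Before outcome $a_t$, the learner now sees a context $\xi_t$, coded as a finite string. Contexts are arbitrary and may be chosen adaptively, as the arms of a bandit are. A source gives probabilities $\mu(a|z\xi)$, where $z=\xi_1a_1\cdots\xi_na_n$ is the history. Let $\mu(z)$ be the product of the outcome probabilities along $z$. Experts read contexts too, and $H$ is defined as before.

Following Chernov et al. (2008), an *on-line semimeasure* satisfies $N(\emptyset)\le1$ and $N(z)\ge\sum_aN(z\xi a)$ for every $\xi$. We allow $\mu$ to be computable from an oracle $\mathcal O$, such as a real parameter. Using fixed universal oracle machines, let $K^{\mathcal O}$ be relativized complexity and $M^{\mathcal O}$ the universal l.s.c. on-line semimeasure. Put $d^{\mathcal O}(z|\mu)=\log(M^{\mathcal O}(z)/\mu(z))$. The predictor has no access to $\mathcal O$.

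**Error Bound from an Achievable Regret.**

**Theorem 3.** *Let $\eta=1/2$. For every such source, every everywhere-defined expert $p$, and every history $z$ with $\mu(z)>0$,*

$$\mathrm{Err}_H(z|\mu)\le18|p|+9\,\mathrm{Reg}_p(z)+12\big(K^{\mathcal O}(\mu)+d^{\mathcal O}(z|\mu)\big)+O(1).$$

*Proof.* Apply Section 3.1 to nodes $x=z\xi$, whose children are the strings $xa\xi'$. At such a child, $v_p+g_p$ equals $u_p(xa)$ or $0$. Hence (2) and (3) hold for every choice of the next context $\xi'=\xi'(a)$.

With $Z=\sup_JZ_J$, the proof of Lemma 3 now gives

$$Z(\xi)\le1,\qquad\sum_a\mu(a|x)\sup_{\xi'}Z(xa\xi')\le Z(x).$$

So $N(z)=\mu(z)\sup_\xi Z(z\xi)$ is an on-line semimeasure that is l.s.c. relative to $\mathcal O$. The relativized form of (1) yields (4), with $K^{\mathcal O}$ and $d^{\mathcal O}$ in place of $K$ and $d$. Substitute $\beta=3/2$, $\gamma=3/4$ and $\lambda=1/12$. ∎

**Example: Logistic Observations.** Let the contexts be rational vectors in the unit ball of $\mathbb R^m$. Let $\mu_\theta(1|z\xi)=(1+e^{-\langle\xi,\theta\rangle})^{-1}$, where $\theta$ is any real vector in the ball $B$ of integer radius $S\ge1$. Take $\mathcal O=\theta$.

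As in Foster et al. (2018), the Bayes mixture with uniform prior on $B$ has regret logarithmic in $S$. Indeed, with $\varepsilon=1/(Sn)$, the set $(1-\varepsilon)\theta+\varepsilon B$ has prior mass $(Sn)^{-m}$. Each of its points has likelihood at least $e^{-2}\mu_\theta(z)$. Rounding this mixture to a rational expert as in Section 3.1 gives regret at most $m\log(Sn)+4$. So every history of length $n$ satisfies

$$\mathrm{Err}_H(z|\mu_\theta)\le9m\log(Sn)+12\,d^\theta(z|\mu_\theta)+O(\log(2mS)).$$

The predictor is given neither $S$ nor the model.

## 6 CONCLUSION

The optimal total prediction error on individual random sequences has order $K(\mu)+d$. A tempered mixture attains it, whereas every universal semimeasure has infinite error on some random sequence. Like Solomonoff's predictor, ours is computable only in the limit. The constant in Theorem 1(a) grows as $(1-\eta)^{-2}$ when $\eta\to1$, and we do not know whether that rate is necessary.

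## A FURTHER RELATED WORK

**Tempered Posteriors.** Fractional likelihoods are standard in prediction with expert advice (Vovk, 1990) and in Hellinger bounds for Bayesian estimators (Walker and Hjort, 2001; Zhang, 2006). The one-step inequality used to choose our fees belongs to that literature. What is new is Lemma 3, which makes the resulting test effective. Hutter and Muchnik (2007) already keep partially defined measures in their mixture $W$ to make it semicomputable.

**Guarantees from Regret.** Lee, Yun and Jun (2024) derive confidence sets from the regret of an online algorithm that appears only in the analysis. Inequality (4) and Theorem 3 use an achievable regret in the same way, with the deficiency of the observed sequence replacing a failure probability.

**Approximations to Solomonoff Induction.** Poland and Hutter (2005) and Li et al. (2026) study the expected error of minimum description length predictors. Li and Teng (2026) study the error of approximations to the universal mixture.

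**Approximating Random Reals.** The count of disjoint cylinders in Section 4.3 resembles arguments showing that increasing approximations to a random real cannot be sped up (Merkle and Titov, 2020).

## B PROOF OF THEOREM 1(b)

By Lemma 1 and the bound on $\sum_y\ell(y)$ in Section 3.1, it remains to bound $\sum_{y\sqsubset x}\sigma(y)$. Weight lost to inactive experts can be replaced only if other experts gain weight. We therefore charge a fee for large gains.

**The Account System.** Let $\mathcal T_p=\{x:\nu_p(x)>0,\ \mu(x)>0\}$, and put $L_p=\nu_p/\mu$ on this set. We maintain a reference value $R_p$, starting from $R_p(\emptyset)=1$.

At $xa\in\mathcal T_p$, let $r=L_p(xa)/R_p(x)$. Test the following two enumerable conditions in parallel, and act on the first one confirmed. At least one of them holds.

- If $1/4<r<4$, keep $R_p(xa)=R_p(x)$.
- If $r<1/2$ or $r>2$, *reset* $R_p(xa)=L_p(xa)$.

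Thus $L_p/R_p\in[1/4,4]$ always. Let $\tau(r)=1-\gamma+\gamma r$, so that $\tau(r)\ge r^\gamma$ by concavity. On $\mathcal T_p$, define

$$w_p=2^{-|p|}R_p^\eta,\qquad v_p=w_p\,\tau(L_p/R_p)^{1/\beta}.$$

Set $w_p=0$ elsewhere. Define the fees by $g_p(\emptyset)=0$ and

$$(v_p+g_p)(xa)=w_p(x)\,\tau(r)^{1/\beta}.$$

Without a reset, $g_p(xa)=0$. With a reset, $v_p(xa)=w_p(xa)=w_p(x)r^\eta$, and so

$$1+\frac{g_p(xa)}{w_p(xa)}=\Big(\frac{\tau(r)}{r^\gamma}\Big)^{1/\beta}\ge1.\tag{7}$$

The function $\tau$ is affine, increasing and positive on $[0,\infty)$, and $\sum_{a:\,xa\in\mathcal T_p}\mu(a|x)L_p(xa)\le L_p(x)$. Hence (2) holds. Both $u_p$ and $v_p$ lie within a factor $4$ of $w_p$.

**Gains Are Bounded by Fees.** The ratio $\log(\tau(r)/r^\gamma)/\log r$ is continuous and positive on $[2,\infty)$, and tends to $1-\gamma>0$. So there is $\varepsilon>0$, depending only on $\eta$, with

$$(\tau(r)/r^\gamma)^{1/\beta}\ge r^{\eta\varepsilon}\quad\text{for all }r\ge2.$$

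Fix $ya\sqsubseteq x$. For each $p$ with $ya\in\mathcal T_p$, let $t_p=w_p(ya)/w_p(y)$. This exceeds $1$ only at a reset with $r>2$. By (7), in all cases

$$t_p^\varepsilon\le1+g_p(ya)/w_p(ya).$$

Let $A=\sum_pw_p$, and let $A^\circ(y)$ be the part of $A(y)$ held by programs active at $y$. Since $u_p$ and $w_p$ are within a factor $4$ of each other,

$$A^\circ(y)\le\big(1-\sigma(y)/16\big)A(y).$$

Let $\mathbb E$ denote the average over $p$ with weights $w_p(ya)/A(ya)$. Jensen's inequality and $A\ge V/4$ give

$$\frac{A^\circ(y)}{A(ya)}\ge\mathbb E[1/t_p]\ge\big(\mathbb E[t_p^\varepsilon]\big)^{-1/\varepsilon}\ge\Big(1+\frac{4G(ya)}{V(ya)}\Big)^{-1/\varepsilon}.$$

Bernoulli's inequality gives $1+4z\le(1+(\beta-1)z)^{4/(\beta-1)}$. With $C=4/(\varepsilon(\beta-1))$, the last two displays yield

$$A(ya)\le A(y)\,e^{-\sigma(y)/16}\Big(1+(\beta-1)\frac{G(ya)}{V(ya)}\Big)^{C}.$$

**Concluding.** Multiply these inequalities along $x$. Using $A(\emptyset)\le1$ and Lemma 3,

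$$A(x)\exp\Big(\frac1{16}\sum_{y\sqsubset x}\sigma(y)\Big)\lesssim\Big(\frac{2^{K(\mu)+d(x|\mu)}}{V(x)^\beta}\Big)^C.$$

Both $A(x)$ and $V(x)$ are at least $u_{p_\star}(x)/16\gtrsim2^{-K(\mu)}$. Taking logarithms gives

$$\sum_{y\sqsubset x}\sigma(y)\lesssim K(\mu)+\max\{d(x|\mu),0\}+1.\qquad∎$$
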